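# Fast High-Accuracy Energy-Efficiency Maximization under a Fixed Number of Overlapping Power and Throughput Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies energy efficiency (EE) maximization over $K$ parallel channels in the unit-cost real-number model. Firstly, the problem with one power budget and one total throughput requirement, solved in $O(K^2)$ operations by He, Zhang, Zhao and Shen, is solved to relative error $\epsilon$ in $O(K+\log\log(1/\epsilon))$ operations, independently of the data. Secondly, as the main result, we add any fixed number of nonnegative linear power or interference constraints and of throughput requirements on overlapping groups of channels. Let $L=2+\ln((1+P/s_0)/\epsilon)$, where $P$ is the budget and $s_0$ the circuit power. A deterministic algorithm meets all power constraints exactly, and attains the throughput requirements and the optimal EE within a factor $1-\epsilon$. It needs $O(K\log L+L^{O(1)})$ operations when only the total throughput is constrained, and $O(K\log^2L+L^{O(1)})$ in general, with constants and exponents depending only on the number of constraints. The cutting-plane bound is of order $KL$. No nondegeneracy or strict feasibility is assumed for this result.**

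**Keywords:** Energy efficiency (EE), power allocation, water-filling, interference constraints, fractional optimization, computational complexity.

## I. Introduction

Energy efficiency, the throughput delivered per unit of consumed power, is a basic design criterion for wireless networks. A practical transmitter must optimize it under several restrictions at once. Besides its own budget, it may have to protect a few foreign receivers from interference and to guarantee the rates of a few users or services.

The case of one budget is well understood. He, Zhang, Zhao and Shen [1] solved it, with or without a total throughput requirement, to an error of $10^{-34}$ in $O(K^2)$ operations. They later added individual power limits [2]. Isheden *et al.* [3] showed that the budget and the requirement simply clip the water level. The level can be located by sorting and bisection [4], and Lambert's function gives closed forms [3], [5]. Median search performs ordinary water-filling in linear time [6], [7].

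With interference constraints there is no common water level. Search methods for this setting appear in [8], [9], and Dinkelbach's method [10] reduces it to a sequence of convex programs. For a fixed number of constraints, the best general guarantee known to us comes from cutting planes on the dual [11]. It is of order $K\log(1/\epsilon)$, so each digit costs a constant number of passes over the channels. The decomposable method of [12] retains the factor $\log(1/\epsilon)$. Newton-type methods converge faster only in a final phase, whose onset depends on the instance or on the initial gap [13]. Linear time is known for separable *quadratic* objectives with a fixed number of linear constraints [14], because quadratic terms can be added into one term. Logarithms of different linear forms cannot.

In this paper, Proposition 1 first settles the problems of [1] in time linear in $K$. It combines the ideas of [3], [5], [6] with a uniform Newton estimate. The main result is Propositions 2 and 3. For a fixed number of overlapping constraints, they reduce the cost per channel from $L$ to $\log L$, or to $\log^2L$ with group requirements. The price is an additive polynomial in $L$, which is dominated whenever $L$ is at most a small power of $K$. In that range the dependence on the accuracy improves exponentially. Throughput requirements are met within a factor $1-\epsilon$. Given a known throughput margin, Proposition 4 yields exact feasibility and a prescribed distance to the optimal allocation.

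The method borrows cuts near a center [11], primal recovery by convex combination [15], tabulated Taylor moments [16], simplicial partitions [17] and tropical medians [18]. The new ingredients are a test that certifies a cut from approximate tables, and a proof that the tables seldom fail this test, however ill-conditioned the instance is.

Section II states the problem, Section III treats one budget, and Section IV treats the extended problem. Section V gives examples and the complexity analysis, and Section VI concludes.

## II. Problem Statement

Channel $i$ has gain $a_i>0$, weight $w_i>0$, peak power $u_i>0$ and allocated power $s_i$. Given nonempty groups $G_1,\dots,G_r$ of channels and $G_0=\{1,\dots,K\}$, put

$$R_l(s)=\sum_{i\in G_l}w_i\ln(1+a_is_i),\qquad C_j(s)=\sum_{i=1}^Kc_{ji}s_i ,$$

where $c_{ji}\ge0$ and $c_{1i}>0$. The problem is

$$\begin{array}{ll}\max_s&\eta(s)=\dfrac{R_0(s)}{s_0+C_1(s)}\\[2mm]\text{subject to:}&0\le s_i\le u_i,\quad i=1,\dots,K;\\&C_j(s)\le P_j,\quad j=1,\dots,p;\\&R_l(s)\ge B_l,\quad l=1,\dots,r.\end{array}\tag{1}$$

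Here $s_0,P_j,B_l>0$, $p\ge1$, and $P=P_1$ is the budget. Replacing $u_i$ by $\min\{u_i,P/c_{1i}\}$ makes every peak finite. The problems of [1] have $p=1$, $r\le1$, $G_1=G_0$ and no peaks. Let $\eta^*$ be the optimal value, and write

$$m=p+r,\qquad\Gamma=1+P/s_0,\qquad L=2+\ln(\Gamma/\epsilon),\qquad0<\epsilon\le1/2 .$$

An *$\epsilon$-solution* satisfies all peak and power constraints, has $R_l(s)\ge(1-\epsilon)B_l$ for every $l\ge1$, and has $\eta(s)\ge(1-\epsilon)\eta^*$ if (1) is feasible.

As in [1], arithmetic operations, comparisons and elementary function evaluations have unit cost. Throughout, $m$ is fixed, and implied constants depend on $m$ only. The point of an interval $I$ nearest to $x$ is denoted by $\operatorname{clip}(x,I)$.

## III. Solving the EE Problem with One Budget

In this section $p=1$ and only the total throughput may be constrained, by $R_0\ge B$. After rescaling the powers, $c_{1i}=1$.

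### A. Water Level

A water level $\mu$ gives the allocation $s_i(\mu)=\operatorname{clip}(w_i\mu-1/a_i,[0,u_i])$. Let $S(\mu)$ and $R(\mu)$ be its total power and throughput. Define three levels:

- $\mu_E$ is the root of $g(\mu)=\mu R(\mu)-S(\mu)-s_0$, the function used in [1];
- $\mu_B$ is the least level with $R\ge B$, or $0$ if there is no requirement;
- $\mu_P$ is the greatest level with $S\le P$, possibly $\infty$.

Between consecutive breakpoints $1/(a_iw_i)$ and $(1/a_i+u_i)/w_i$, there are constants $W,S_1,R_1$ such that

$$S(\mu)=W\mu+S_1,\qquad R(\mu)=W\ln\mu+R_1.\tag{2}$$

### B. Median Water-Filling

**Algorithm EE-MWF:**

1) Locate each of the three levels between consecutive breakpoints by median search. Obtain $\mu_B$ and $\mu_P$ from (2). Report infeasibility if $\mu_B$ does not exist or exceeds $\mu_P$.

2) On the interval of $\mu_E$, if $W=0$, solve the linear equation $g=0$. Otherwise put $\mu=e^{-R_1/W}(1+t)$ and solve

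$$\varphi(t):=(1+t)\ln(1+t)-t=\vartheta,\qquad\vartheta=1+(S_1+s_0)e^{R_1/W}/W,\tag{3}$$

by Newton's method from $t_0=2\vartheta/\ln(1+\sqrt\vartheta)$.

3) Clip the level to $[\mu_B,\mu_P]$ and output its allocation.

**Proposition 1.** EE-MWF decides feasibility of the one-budget problem. If it is feasible, the output is feasible, and the water level and every $1+a_is_i$ have relative error at most $\epsilon$. The cost is $O(K+\log\log(1/\epsilon))$, with an absolute constant. Ten Newton steps give $\epsilon=10^{-34}$ on every instance.

*Proof.* See Appendix A. □

*Remark 1.* The order $K$ is optimal, since $K$ powers must be written. The level $\mu_P$ alone gives a throughput-maximizing allocation under one budget, exactly and in $O(K)$ operations.

## IV. Extended EE Maximization Problem

### A. Normalization and Channel Prices

Put $\gamma=\epsilon/(5\Gamma)$. For $l=0,\dots,r$, use Remark 1 to maximize $R_l$ under the peaks and the single budget $\sum_jC_j/P_j\le1$. Let $\hat s$ be the average of these $r+1\le m$ allocations. Concavity gives, for $0\le s\le u$,

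$$R_l(s)\le mR_l(\hat s)\max\Big\{1,\sum_jC_j(s)/P_j\Big\}.\tag{4}$$

Set aside each requirement with $2\gamma R_l(\hat s)\ge B_l$, because the last step will satisfy it automatically. From now on $r$ counts the remaining requirements, and $m$ is unchanged. Define

$$R_0'=\gamma+\frac{R_0}{R_0(\hat s)},\quad R_l'=\frac{R_l}{B_l},\quad C_j'=\frac{C_j}{P_j},\quad D=1+\frac{C_1}{s_0}.$$

By (4),

$$R_l'(s)\le\frac m\gamma\Big(1+\sum_jC_j'(s)\Big),\qquad l=0,\dots,r.\tag{5}$$

If (1) is feasible, the maximum $q^*$ of $R_0'/D$ over its feasible set satisfies $\gamma^2\le\gamma/\Gamma\le q^*\le m^2+1$.

For positive multipliers $y=(\nu_0,\dots,\nu_r,\lambda_0,\dots,\lambda_p)\in\mathbb R^n$, where $n=p+r+2$, let

$$\mathcal L(s,y)=\nu_0R_0'-\lambda_0D+\sum_{l\ge1}\nu_l(R_l'-1)+\sum_{j\ge1}\lambda_j(1-C_j'),$$

and let $F(y)=\max_{0\le s\le u}\mathcal L(s,y)$. If (1) is feasible and $F(y)<0$, then $q^*\le\lambda_0/\nu_0$.

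Put $X_i=1+a_is_i$. Write the coefficient of $\ln X_i$ in $\mathcal L$ as $\tilde w_iA_{g(i)}(y)$, where $A_{g(i)}$ is a linear form with nonnegative coefficients summing to one. This form depends only on which groups contain $i$. Hence there are $N\le2^r$ forms $A_1,\dots,A_N$, and $N=1$ if only the total throughput is constrained. With $b_i=(c_{1i}/s_0,\,c_{1i}/P_1,\dots,c_{pi}/P_p)/(\tilde w_ia_i)$,

$$\mathcal L(s,y)=\mathcal L(0,y)+\sum_i\tilde w_i\big[A_{g(i)}(y)\ln X_i-(b_i\cdot\lambda)(X_i-1)\big].\tag{6}$$

The *price* of channel $i$ is $\pi_i(y)=b_i\cdot\lambda/A_{g(i)}(y)$. Its *band* is $I_i=[e_i,1]$, where $e_i=1/(1+a_iu_i)$. Its *response* to $y$, which maximizes its term in (6), is $X_i=1/\operatorname{clip}(\pi_i(y),I_i)$.

### B. Test Points and Records

Let $Q\subset\mathbb R^n$ be a full-dimensional polytope. Choose vertices $v^0,\dots,v^n$ of $Q$ spanning a simplex of maximum volume. Its centroid $\bar y$ is the *center*, and $y^k=(\bar y+v^k)/2$ are the *test points*. Their mean is $\bar y$.

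**Lemma 1.** (a) Every halfspace whose boundary passes through $\bar y$ or a test point contains at least a fraction $1/(e\,4^nn!)$ of the volume of $Q$.

(b) If $f$ is affine and $f(\bar y)=0$, then $\max_Q|f|\le4n\max_kf(y^k)$.

*Proof.* Let $\Sigma$ be the simplex. By maximality, all barycentric coordinates of points of $Q$ have modulus at most one. Thus $\operatorname{vol}Q\le2^nn!\operatorname{vol}\Sigma$. The point $y^k$ is the centroid of $(\Sigma+v^k)/2\subset\Sigma$. A halfspace bounded by a hyperplane through the centroid of a convex body contains at least $1/e$ of its volume [19], which gives (a). For (b), the values $f(v^k)$ sum to zero, so

$$\max_Q|f|\le\sum_k|f(v^k)|\le2n\max_kf(v^k)=4n\max_kf(y^k).\qquad\square$$

A channel is *live* if $\pi_i(\bar y)\in I_i$. In the allocation $s^k$, each live channel uses its response to $y^k$, and every other channel uses its response to $\bar y$.

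A *record* is a pair $(s,\ell)$, where $0\le s\le u$ and $\ell$ is a linear function whose coefficients are at most those of $\mathcal L(s,\cdot)$. Each step of the algorithm needs records $(s^k,\ell^k)$, $k=0,\dots,n$, such that

$$\frac1{n+1}\sum_k\ell^k(y^k)\ge F(\bar y).\tag{7}$$

The choice $\ell^k=\mathcal L(s^k,\cdot)$ satisfies (7), channel by channel, by Jensen's inequality. It costs order $K$ per step. Lemma 3 below obtains (7) much more cheaply. An allocation $s^k$ is stored only as the pair $(\bar y,y^k)$, from which it can be rebuilt in $O(K)$ operations.

### C. Tabulated Cutting Planes

Put

$$\tau=\frac{\gamma^4}{12m^3},\qquad\Lambda=m^2+2,\qquad\rho=\frac\tau{2n\Lambda},$$

so that $\ln(1/\rho)=O(L)$. The algorithm maintains a polyhedral cone $\mathcal Y$. Initially it consists of the $y\ge0$ whose coordinates are all at least $\rho\|y\|_1$. Hence $\rho\|y\|_1\le A_g(y)\le\|y\|_1$ on $\mathcal Y$.

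A point $y\in\mathcal Y$ is *deep* if $y+\rho\|y\|_1[-1,1]^n\subset\mathcal Y$. The deep points form a polyhedral convex cone, obtained by replacing each inequality $f\cdot y\le0$ of $\mathcal Y$ by $f\cdot y+\rho\|f\|_1\sum_ay_a\le0$.

A *candidate* is a vector $h\in\mathbb Z^N$ with $h_1=0$ and $|h_g|\le1+\log_2(1/\rho)$ for all $g$. It is *alive* if some deep point satisfies $2^{h_g}\le A_g(y)\le2^{h_g+1}$ for all $g$. A candidate $h^*$ is *balanced* if, for each $g$, at least a fraction $1/N$ of the alive candidates lie in the *sector*

$$\{h:\ h_g-h_g^*=\max_{g'}(h_{g'}-h_{g'}^*)\}.$$

**Algorithm EE-TCP:**

0) Pre-processing: normalize as in Section IV-A and build the cells of Appendix C. Set $q=m^2+1$ and store the record $(0,\mathcal L(0,\cdot))$.

1) If no candidate is alive, go to Step 3). Otherwise choose a balanced $h^*$, put $z_g=2^{h^*_g}$, and begin a *round*.

2) While some deep point satisfies $z_g\le A_g(y)\le2Nz_g$ for all $g$, perform the following *step*. Let

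$$Q=\{y\in\mathcal Y:\ z_g/2\le A_g(y)\le3Nz_g\text{ for all }g\},$$

and compute and store records satisfying (7).

- 2.1) If $\ell^k(y^k)\ge0$ for some $k$, add the inequality $\ell^k\le0$ to $\mathcal Y$.
- 2.2) Otherwise set $q\leftarrow\min\{q,\bar\lambda_0/\bar\nu_0\}$, where $\bar\lambda_0,\bar\nu_0$ are coordinates of $\bar y$. Add the inequality $\lambda_0\le q\nu_0$ to $\mathcal Y$.

When the loop ends, return to Step 1).

3) If $q<\gamma^2$, report infeasibility. Otherwise let $Y_q$ be the simplex of all $y\ge0$ with $\lambda_0=q\nu_0$ whose coordinates other than $\lambda_0$ sum to one. Find a convex combination $(\bar s,\bar\ell)$ of at most $n$ records with $\bar\ell\ge-\gamma$ on $Y_q$. Output

$$s=\chi\bar s+2\gamma\hat s,\qquad\chi=\frac{1-2\gamma}{1+\gamma}.$$

**Lemma 2.** A balanced candidate exists whenever it is needed. There are $O(\log L)$ rounds, and at most one if $N=1$. Each round has $O(L)$ steps. On reaching Step 3), there is no nonzero deep point.

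*Proof.* See Appendix B. □

**Lemma 3.** The records can be computed with $O(K\log L)$ operations of pre-processing, $O(K\log L)$ operations per round, and $L^{O(1)}$ further operations in total.

*Proof.* See Appendix C. □

### D. Optimality

**Proposition 2.** EE-TCP either reports correctly that (1) is infeasible or outputs an $\epsilon$-solution.

*Proof.* In Step 2.2), inequality (7) gives $F(\bar y)<0$. If (1) is feasible, it follows that $q\ge q^*\ge\gamma^2$ at all times. A report of infeasibility is therefore correct.

Suppose $q\ge\gamma^2$. We show that the convex combination in Step 3) exists. If no convex combination has $\bar\ell\ge-\gamma$ on $Y_q$, the minimax theorem gives $y'\in Y_q$ with $\ell(y')<-\gamma$ for every record. Consider all increments $\Delta$ with

$$\Delta\nu_0\in\Big[\frac{2\tau}{\gamma^2},\frac{3\tau}{\gamma^2}\Big],\qquad\Delta\lambda_0,\Delta\nu_l\in[\tau,2\tau],\qquad\Delta\lambda_j\in\Big[\frac\gamma{4m},\frac\gamma{2m}\Big]\qquad(l,j\ge1).$$

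For each record $(s,\ell)$, inequality (5) yields

$$\ell(\Delta)\le\mathcal L(s,\Delta)\le\frac{3m^2\tau}{\gamma^3}\Big(1+\sum_jC_j'(s)\Big)+\frac\gamma2-\frac\gamma{4m}\sum_jC_j'(s)=\frac\gamma{4m}+\frac\gamma2<\gamma.$$

Thus $y'+\Delta$ satisfies every inequality added in Step 2.1). It also satisfies those of Step 2.2), because $q\Delta\nu_0\ge2\tau\ge\Delta\lambda_0$. Its coordinates lie in $[\tau,\Lambda]$, so it lies in the initial cone. The points $y'+\Delta$ therefore form a box in $\mathcal Y$ with all sides at least $\tau$. The center of this box is deep, contrary to Lemma 2.

So a suitable combination exists. As $Y_q$ has $n-1$ vertices, a basic solution of the corresponding linear system uses at most $n$ records.

Evaluating $\bar\ell$ at these vertices and using concavity in $s$ gives

$$R_0'(\bar s)\ge qD(\bar s)-\gamma,\qquad R_l'(\bar s)\ge1-\gamma,\qquad C_j'(\bar s)\le1+\gamma.$$

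The output respects the peaks, and $C_j'(s)\le\chi(1+\gamma)+2\gamma=1$. Concavity gives $R_l(s)\ge\chi R_l(\bar s)+2\gamma R_l(\hat s)$. Hence the requirements set aside are met. The others are met within the factor $\chi(1-\gamma)\ge1-4\gamma\ge1-\epsilon$. Finally,

$$\frac{R_0(s)}{R_0(\hat s)}\ge\chi\big(qD(\bar s)-2\gamma\big)+2\gamma\ge\chi qD(\bar s),\qquad D(s)\le(1+2\gamma\Gamma)D(\bar s).$$

If (1) is feasible, then $q\ge q^*\ge s_0\eta^*/R_0(\hat s)$. Therefore $\eta(s)\ge(1-3\gamma)\eta^*/(1+2\gamma\Gamma)\ge(1-\epsilon)\eta^*$. □

### E. Comparison with the Dinkelbach Method

Dinkelbach's method updates the ratio $q$ after solving a convex program for its current value. Here the ratio is one of the multipliers and is searched together with the others. EE-TCP does not make fewer cuts than an ordinary cutting-plane method. Its saving is that almost all cuts are obtained from tables, without reading most of the channels.

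## V. Numerical Examples and Complexity Analysis

**Example 1.** Take Example 2 of [1], with $a=(1,0.5)$, unit weights, $s_0=1$ and $P=3$. Then $W=2$, $S_1=-3$, $R_1=-\ln2$ and $\vartheta=1-1/\sqrt2$. The Newton iterates are $1.354,\ 0.924,\ 0.860,\ 0.858$. The limit gives $\mu\approx2.627$ and $s\approx(1.627,0.627)$, in agreement with [1].

**Example 2.** Take two channels with unit gains and weights, $s_0=6\ln6-3$, $P=10$, and the interference constraint $s_1+2s_2\le4$. At $s=(2,1)$ the EE equals $1/6$. The gradient of $R_0-(s_0+s_1+s_2)/6$ there is $(1,2)/6$, so this allocation is optimal. Two identical channels receive the water levels $3$ and $2$, which shows why a single level no longer suffices.

**Proposition 3.** For fixed $m$, the number of operations of EE-TCP is

$$O\big(K\log L+L^{O(1)}\big)\quad\text{if only the total throughput is constrained,}$$

$$O\big(K\log^2L+L^{O(1)}\big)\quad\text{for arbitrary groups }G_l.$$

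The data enter these bounds only through $K$ and the ratio $P/s_0$ in $L$.

*Proof.* Normalization costs $O(K)$. By Lemma 2 there are $O(L^2)$ records and inequalities, and there are $L^{O(1)}$ candidates. All polyhedra have fixed dimension. Thus all vertices, simplices, aliveness tests, balanced candidates and the final combination can be found by enumeration in $L^{O(1)}$ operations. Rebuilding at most $n$ allocations costs $O(K)$. Lemmas 2 and 3 bound the remaining work. □

Exactness in [1] refers to the distance from the optimal allocation. A throughput margin gives such a guarantee for (1).

**Proposition 4.** Suppose $\sigma\in(0,1]$ is known such that some allocation $s^\circ$ meets the peak and power constraints and has $R_l(s^\circ)\ge(1+\sigma)B_l$ for all $l\ge1$. Put

$$\upsilon=\min_i\frac{w_i}{(1/a_i+u_i)^2},\qquad\Xi=\frac{\Gamma^2R_0(u)}{\sigma\upsilon}.$$

Given $\zeta>0$, run EE-TCP with $\epsilon=\min\{\sigma/2,\zeta^2/(10\Xi)\}$ and requirements $B_l/(1-\epsilon)$. The output is feasible for (1) and lies within Euclidean distance $\zeta$ of the optimal allocation $s^*$.

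*Proof.* Put $t=2\epsilon/\sigma\le1$. The allocation $(1-t)s^*+ts^\circ$ meets the raised requirements, because $1+2\epsilon\ge1/(1-\epsilon)$. Its EE is at least $(1-t)\eta^*/(1+t\Gamma)\ge(1-2t\Gamma)\eta^*$. Hence the output $s$ is feasible for (1), and $\eta(s)\ge(1-5\epsilon\Gamma/\sigma)\eta^*$.

The function $\Phi=R_0-\eta^*(s_0+C_1)$ is $\upsilon$-strongly concave on $0\le s\le u$. Its maximum on the feasible set is $\Phi(s^*)=0$. Since $\eta^*s_0\le R_0(u)$,

$$\frac\upsilon2\|s-s^*\|_2^2\le-\Phi(s)\le\frac{5\epsilon\Gamma^2R_0(u)}\sigma.\qquad\square$$

*Remark 2.* Suppose $\sigma$ and all nonzero data lie between $K^{-c}$ and $K^c$ for a fixed $c$. Then the distance $10^{-34}$ is reached in $O(K\log\log K)$ operations when only the total throughput is constrained, and in $O(K(\log\log K)^2)$ operations in general.

## VI. Conclusion

With one budget and one total throughput requirement, EE maximization takes $O(K+\log\log(1/\epsilon))$ operations. With any fixed number of overlapping constraints, an $\epsilon$-solution costs $O(\log L)$ or $O(\log^2L)$ operations per channel, plus a polynomial in $L$. These bounds count real operations rather than bit operations. The constants of EE-TCP grow rapidly with $m$, and the algorithm has not been implemented. We do not know whether the square or the additive term can be removed.

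## Appendix A: Proof of Proposition 1

The allocation $s(\mu)$ maximizes $R_0(s)-\sum_is_i/\mu$ under the peaks. It therefore has the largest throughput among allocations with total power $S(\mu)$. Since $S$ takes every value in $[0,\sum_iu_i]$, it suffices to optimize over $\mu$.

Away from the breakpoints, $S'=\mu R'$. Hence

$$g'=R,\qquad\Big(\frac R{s_0+S}\Big)'=-\frac{R'g}{(s_0+S)^2}.$$

The function $g$ equals $-s_0$ while $R=0$, and afterwards increases strictly and without bound. So $\mu_E$ is unique, and the optimal level is $\operatorname{clip}(\mu_E,[\mu_B,\mu_P])$.

Each search keeps an interval containing its target. Channels with no breakpoint inside this interval are absorbed into the constants of (2). The median of the interior breakpoints is found in linear time [20], and the relevant monotone function is evaluated there. This halves the number of interior breakpoints, so the total cost is $O(K)$.

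Substituting (2) in $g=0$ gives (3). The root $t^*$ is positive because $R(\mu_E)>0$. The derivative $\varphi'(t)=\ln(1+t)$ is increasing and concave, so

$$\tfrac12t\ln(1+t)\le\varphi(t)\le t\ln(1+t).$$

We have $2\sqrt\vartheta\le t_0\le2\sqrt\vartheta(1+\sqrt\vartheta)$. The first inequality gives $\varphi(t_0)\ge\vartheta$, that is, $t_0\ge t^*$. The second gives $1+t_0\le(1+\sqrt\vartheta)^3$. Hence $\vartheta\le3t^*\ln(1+\sqrt\vartheta)$, that is, $t_0\le6t^*$.

By convexity the Newton iterates decrease to $t^*$. Put $\varepsilon_k=t_k/t^*-1$. Concavity of $\varphi'$ gives $\varphi(t_k)-\vartheta\ge(t_k-t^*)\varphi'(t_k)/2$, so $\varepsilon_{k+1}\le\varepsilon_k/2$. Taylor's formula and $t^*\varphi''(t^*)\le\varphi'(t^*)$ give $\varepsilon_{k+1}\le\varepsilon_k^2/2$. As $\varepsilon_0\le5$,

$$\varepsilon_{3+k}\le2(5/16)^{2^k},$$

which is below $10^{-34}$ for $k=7$. Passing from $t$ to $\mu$, clipping, and passing to $1+a_is_i=\operatorname{clip}(a_iw_i\mu,[1,1+a_iu_i])$ do not increase the relative error. □

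## Appendix B: Proof of Lemma 2

*Balanced candidates.* The following argument is a discrete form of that for tropical medians [18]. Let $M\ge1$ candidates be alive. Over $x\in\mathbb Z^N$, minimize

$$\sum_{h\text{ alive}}\max_g(h_g-x_g)+\frac MN\sum_gx_g.$$

This function is bounded below and takes values in $\mathbb Z/N$, so it has a minimizer. It is unchanged when the same integer is added to all coordinates, so we may take $x_1=0$.

Decreasing $x_g$ by one changes the function by the number of alive candidates in sector $g$, minus $M/N$. At a minimizer, each sector thus contains at least $M/N$ of them. A member $h$ of sector $g$ gives $x_g\le h_g$, and a member $h'$ of sector $1$ gives $x_g\ge h'_g$. Hence $x$ is itself a candidate.

*Rounds.* Suppose that, after a round, every sector $g$ still contains an alive candidate $h^g$. Multiply a deep point witnessing $h^g$ by $2^{h_g^*-h^g_g}$. The resulting point has $A_g\ge z_g$, and $A_{g'}\le2z_{g'}$ for all $g'$. The sum of these $N$ points is deep and satisfies the condition of Step 2), a contradiction.

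Each round therefore removes at least a fraction $1/N$ of the alive candidates. There are $O(L^{N-1})$ candidates, which proves the bound on rounds. A nonzero deep point, scaled so that $A_1=1$, has all $A_g\in[\rho,1/\rho]$ and makes some candidate alive. So none remains in Step 3).

*Steps.* Let $y$ be a deep point satisfying the condition of Step 2). Since $\rho\|y\|_1\le A_g(y)$ for all $g$,

$$y+\tfrac12\rho\|y\|_1[-1,1]^n\subset Q.\tag{8}$$

Also $\|y\|_1\ge A_1(y)\ge1$, so $\operatorname{vol}Q\ge\rho^n$. On the other hand, $Q\subset[0,3N/\rho]^n$.

Each $\ell^k$ is nonzero, because its coefficient of $\lambda_0$ is at most $-1$. Thus each step removes an open halfspace bounded by a hyperplane through a test point or the center. By Lemma 1(a), the volume falls by a constant factor, and the round has $O(L)$ steps. □

## Appendix C: Proof of Lemma 3

Put $d=p+1$ and fix the constants

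$$\alpha=\frac1{48nN},\qquad\theta=\frac{\alpha^2}{4000N^2(n+1)},\qquad\delta=\frac15\Big[2d\Big(\frac8\theta+d\Big)\Big]^{-4}.$$

In particular, $\delta\le1/20$ and $\delta^2\le\theta$. Let $\beta_i=1-e_i$ be the length of the band. Call channel $i$ *narrow* if $\beta_i\le\delta$, and *wide* otherwise.

We divide the channels into cells and establish (7) for the contribution of each cell to (6). The term $\mathcal L(0,\cdot)$ is linear and is included exactly.

### 1) Cells

Put $\tilde b_i=b_i/\|b_i\|_\infty$. Round every entry up to the grid $\{(\delta\rho/2)(1+\delta/2)^h:h=0,1,\dots\}$, obtaining a vector $\bar b$. Only $O(L)$ grid values are needed, so binary search does this in $O(\log L)$ operations. On $\mathcal Y$ we have $\rho\|\lambda\|_1\le\tilde b_i\cdot\lambda$, and hence

$$\tilde b_i\le\bar b,\qquad\bar b\cdot\lambda\le(1+\delta)\,\tilde b_i\cdot\lambda.\tag{9}$$

A *bucket* consists of the channels with the same form $A_g$, the same $\bar b$, and the same narrow or wide status. There are $L^{O(1)}$ buckets.

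We use Matoušek's partition theorem [17] in the following form. Given $M$ points in a fixed dimension $\kappa\ge2$ and an integer $J\ge2$ with $M\ge4J^2$, one can deterministically compute, in $O(M\log J)$ operations, a partition into $O(J)$ classes of $O(M/J)$ points. Each class lies in a relatively open simplex, possibly of lower dimension. Every hyperplane crosses $O(J^{1-1/\kappa})$ of these simplices, where crossing means meeting without containing.

Take $\kappa=p+3$ and $J=\lceil L\rceil^{2\kappa}$. In each bucket with $M\ge4J^2$ channels, apply the theorem to the distinct points $(b_i,e_i,i)$. The classes are the *cells*. The smaller buckets contain $L^{O(1)}$ channels in total and are evaluated directly at every step. This pre-processing costs $O(K\log L+L^{O(1)})$.

In one step, consider the $2(n+2)$ hyperplanes

$$b\cdot\lambda=A_g(y),\qquad b\cdot\lambda=eA_g(y),\qquad y\in\{\bar y,y^0,\dots,y^n\},$$

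in the variables $(b,e,i)$. The cells that they cross contain $O(K/L^2)$ channels over all buckets. These cells are evaluated directly, which costs $O(K)$ over all $O(L\log L)$ steps.

In an uncrossed cell, at each of the $n+2$ points, the prices are all above their bands, all below them, or all inside them. In the first two cases $X_i=1$ or $X_i=1/e_i$ throughout the cell, and stored sums give its contribution exactly. If the channels are not live, their allocation is the same in every $s^k$, and (7) holds with equality for the cell.

It remains to treat an uncrossed cell of live channels. We write $A$ for its form $A_g$.

### 2) Tables and the acceptance test

Given positive *anchors* $\kappa_i$, a *table* stores $\sum_i\tilde w_i\ln\kappa_i$, $\sum_i\tilde w_ib_i$, and all moments of degree at most five of the vectors $b_i/\kappa_i$ with weights $\tilde w_i$. It has constant size and is built in time linear in the size of the cell.

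Let $y$ be a point at which the prices are inside their bands. For a scale $t>0$, put $\xi_i=1-\pi_i(y)/(t\kappa_i)$, so that $X_i=1/(t\kappa_i(1-\xi_i))$. If $|\xi_i|\le1/2$, then

$$\Big|\ln(t\kappa_iX_i)-\xi_i-\frac{\xi_i^2}2-\frac{\xi_i^3}3\Big|\le2\xi_i^4,\qquad\big|t\kappa_iX_i-1-\xi_i-\xi_i^2-\xi_i^3\big|\le2\xi_i^4.$$

Thus the table gives, in $O(1)$ operations, lower and upper bounds on $\sum_i\tilde w_i\ln X_i$ and on each entry of $\sum_i\tilde w_i(X_i-1)b_i$.

Let $H(y)$ be the contribution of the cell to $F(y)$. Inserting the lower rate bound and the upper power bounds in (6) gives a linear function $\ell_y$ that is valid as the cell's part of a record. The opposite bounds give a number $H^+(y)\ge H(y)$. Since $b_i\cdot\lambda/(t\kappa_i)=A(y)(1-\xi_i)\le\frac32A(y)$,

$$0\le H^+(y)-\ell_y(y)\le10A(y)\sum_i\tilde w_i\xi_i^4.\tag{10}$$

At points where the prices are outside their bands, we use the exact values instead. The table is *accepted* if

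$$\frac1{n+1}\sum_k\ell_{y^k}(y^k)\ge H^+(\bar y).\tag{11}$$

This certifies (7) for the cell.

### 3) A sufficient condition for acceptance

Define the relative oscillation

$$\omega_i=\frac{\max_Q\pi_i-\min_Q\pi_i}{\pi_i(\bar y)}.$$

Let $\bar\xi_i$ be the largest $|\xi_i|$ over the points at which the table is used. We claim that (11) holds if

$$\bar\xi_i^{\,4}\le\theta\,\omega_i\min\{\omega_i,\beta_i\}\quad\text{for every }i\text{ in the cell}.\tag{12}$$

Fix $i$ and write $\pi_c=\pi_i(\bar y)\in I_i$. The function $f(y)=A(y)(\pi_i(y)-\pi_c)$ is linear and vanishes at $\bar y$. Moreover, $\max_Q|f|\ge\frac12\omega_i\pi_c\min_QA$, and $A$ varies by a factor at most $6N$ on $Q$. Apply Lemma 1(b) to $f$ and to $-f$. It shows that some test point has price at least $(1+\alpha\omega_i)\pi_c$, and some test point has price at most $(1-\alpha\omega_i)\pi_c$.

The channel contributes $\tilde w_iA(y)\psi(\pi_i(y))$ to $H(y)$, where

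$$\psi(\pi)=\max_{1\le X\le1/e_i}\,[\ln X-\pi(X-1)].$$

The function $\psi$ is continuously differentiable, with $\psi''(\pi)=\pi^{-2}$ inside $I_i$ and $\psi''=0$ outside. Its remainder

$$T(\pi)=\psi(\pi)-\psi(\pi_c)-\psi'(\pi_c)(\pi-\pi_c)$$

is the integral of $|\pi-x|\psi''(x)$ over the $x$ between $\pi_c$ and $\pi$.

On one side of $\pi_c$, the band extends at least $\beta_i/2\ge\beta_i\pi_c/2$. Take the test point found above on that side. Restrict the integral to $|x-\pi_c|\le\frac12\pi_c\min\{\alpha\omega_i,\beta_i\}$. There $|\pi-x|\ge\alpha\omega_i\pi_c/2$ and $x\le3\pi_c/2$, so

$$T(\pi)\ge\tfrac19\alpha^2\omega_i\min\{\omega_i,\beta_i\}.$$

At the other test points, $T\ge0$. The function $A(y)[\psi(\pi_c)+\psi'(\pi_c)(\pi_i(y)-\pi_c)]$ is linear in $y$, so its mean over the test points is its value at $\bar y$. Summing over the cell gives

$$\frac1{n+1}\sum_kH(y^k)-H(\bar y)\ge\frac{\alpha^2A(\bar y)}{54N(n+1)}\sum_i\tilde w_i\omega_i\min\{\omega_i,\beta_i\}.$$

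By (10), the errors on the two sides of (11) total at most $70NA(\bar y)\sum_i\tilde w_i\bar\xi_i^{\,4}$. Since $54\cdot70<4000$, the claim follows.

### 4) Choice of the table

Let $\bar\pi(y)=\bar b\cdot\lambda/A(y)$. By (9),

$$\bar\pi/(1+\delta)\le\pi_i/\|b_i\|_\infty\le\bar\pi.$$

The cell is *settled* if $\max_Q\bar\pi\le(1+3\delta)\min_Q\bar\pi$. This is checked at the vertices of $Q$. Within a round $Q$ only shrinks, so a settled cell stays settled.

*Unsettled cells.* Here $\omega_i\ge1-(1+\delta)/(1+3\delta)\ge\delta$. We use a table built once during pre-processing.

- For wide channels take $\kappa_i=\|b_i\|_\infty$ and $t=\bar\pi(y)$. Then $\bar\xi_i\le\delta\le\min\{\omega_i,\beta_i\}$.
- For narrow channels take $\kappa_i=t=1$. Then $\bar\xi_i\le\beta_i\le\delta\le\omega_i$.

In both cases (12) follows from $\delta^2\le\theta$, so the table is always accepted.

*Settled cells.* Here every $\pi_i$ varies by a factor at most $1+5\delta$ on $Q$, so $\omega_i\le5\delta$. We use a table with $t=1$. A *rebuild* evaluates the cell directly and makes a new table with anchors

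$$\kappa_i=\operatorname{clip}(\pi_i(\bar y),I_i).$$

We rebuild the first time in each round that a table is needed for the settled cell, and thereafter whenever (11) fails.

Let primes refer to the latest rebuild, so that $Q\subset Q'$. If $y\in Q$ and $\pi_i(y)\in I_i$, then $\kappa_i$ lies between $\pi_i(y)$ and $\pi_i(\bar y')$. Therefore

$$\bar\xi_i\le2\omega_i'\le10\delta\le\tfrac12,$$

and the Taylor bounds are valid. Also $\bar\xi_i\le2\beta_i$. This is trivial if $\beta_i>1/2$, and otherwise follows from $\kappa_i\ge1/2$ and $|\kappa_i-\pi_i(y)|\le\beta_i$.

If (11) fails, some channel violates (12). If its minimum in (12) is $\beta_i$, then $\omega_i<2\bar\xi_i^{\,3}/\theta$. If it is $\omega_i$, then $\omega_i<\bar\xi_i^{\,2}/\sqrt\theta$. In either case,

$$\omega_i<4(\omega_i')^2/\theta.\tag{13}$$

By (8), $Q'$ contains two points that differ only by a factor $1+\rho/2$ in $\lambda$. Consequently,

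$$\rho/3\le\omega_i'\le5\delta.\tag{14}$$

### 5) Counting the rebuilds

Different failures may involve different channels, so (13) alone does not bound their number. We use a volume argument. Fix a cell and a round, and let $\bar\pi_0=\min_Q\bar\pi$ at the first rebuild. Define

$$v(y)=\Big(\frac{\bar b_j\lambda_j}{A(y)\bar\pi_0}\Big)_{j=0}^p,\qquad f_i=\Big(\frac{\tilde b_{ij}}{\bar b_j}\Big)_{j=0}^p\in[0,1]^d.$$

The map $v$ is linear-fractional with positive denominator. From the first rebuild on, the sets $V=v(Q)$ are therefore nested convex polytopes in $[0,2]^d$. On $Q$,

$$f_i\cdot v(y)=\frac{\pi_i(y)}{\|b_i\|_\infty\bar\pi_0}\in[\tfrac12,2].$$

Thus the range of $f_i\cdot v$ on $V$, called its width, has length between $\omega_i/2$ and $2\omega_i$.

Put $x_h=(5\delta)^{(3/2)^h}$ for $h\ge0$. Assign each failure to the index $h$ for which its channel in (13) has $x_h^{3/2}<\omega_i'\le x_h$. By (14), only $O(\log L)$ indices occur.

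Fix one index, write $x=x_h$, and consider the nested convex bodies $V+[0,x^2]^d$. Their volumes lie between $x^{2d}$ and $3^d\le x^{-d}$. Take a failure assigned to this index. At the preceding rebuild, the body had $f_i$-width at least $x^{3/2}/2$. At the failure, by (13), its $f_i$-width is at most $(8/\theta+d)x^2$.

If a convex body in $\mathbb R^d$ has width $W_1$ in some direction, a slab of width $W_2$ in that direction contains at most a fraction $dW_2/W_1$ of its volume. Indeed, the body contains the two cones joining its largest parallel section to its extreme points in that direction. Their total volume is $W_1/d$ times the area of that section.

Between the rebuild and the failure, the volume is therefore multiplied by at most

$$2d\Big(\frac8\theta+d\Big)x^{1/2}\le x^{1/4},$$

by the choice of $\delta$. Distinct failures correspond to nonoverlapping time intervals. Hence at most $12d$ failures are assigned to each index.

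Each cell is thus rebuilt $O(\log L)$ times per round, for a total of $O(K\log L)$ operations per round. All remaining work on cells costs $L^{O(1)}$, because there are $L^{O(1)}$ cells and steps. Lemma 3 follows. □
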